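# A Short Proof of Posterior Convergence for Derivative-based Variable Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Coker, Mukherjee, Liu and Coull score an input variable by $\psi_j(f)=\Vert\partial f/\partial x^j\Vert_n^2$, where $f$ is drawn from a Gaussian process posterior built on a feature map. Their main theorem says that these scores converge at least as fast as the squared prediction error. We prove it from one four-term identity, using the Gaussian posterior formula, the law of large numbers and Chebyshev's inequality. The argument avoids a false inequality in the original proof. The same identity gives their Bernstein–von Mises theorem, once its centering is specified, without a delta method or a central limit theorem. We also show that the main theorem fails if the feature map may change arbitrarily with the sample size, and we identify the term responsible.

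## 1 Introduction

Selecting variables in a nonlinear model requires a measure of how strongly the fitted function depends on each input. The mean squared partial derivative is a natural choice, studied by Rosasco et al. [2] for kernel methods and by Liu [3] for Bayesian neural networks. Deng et al. [1] carried it over to any model that is linear in a feature map. Their main result, Theorem 1, transfers a posterior convergence rate from the function to its importance scores. Their Theorem 2 gives a normal limit. (All references to [1] follow the arXiv version.)

The proof of Theorem 1 in [1] uses a Bernstein-type inequality, two exchanges between the empirical and population norms of a random function, and the bound $\big|\Vert a\Vert^2-\Vert b\Vert^2\big|\le\Vert a-b\Vert^2$. This bound, "Fact 1" in their Appendix C, is false: take $a=2b\neq0$. It discards the term that is linear in $f-f_0$, which is generally the leading one. Theorem 2 is treated separately by the functional delta method. We know of no later proof or correction.

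General theory offers other routes. One can combine the parametric Bernstein–von Mises (BvM) theorem [4, Chapter 10] with the delta method. Bontemps [5] treats nonlinear functionals in Gaussian regression by first approximating the whole posterior in total variation. Castillo and Rousseau [6] use Laplace transforms and a change of measure. Each route passes through a distributional limit theorem for the posterior, which is more than a rate requires.

Our starting point is that the discarded term is exactly Gaussian given the inputs, so only its mean and variance are needed. The ingredients are classical. Separating the bias, sampling noise and spread of a conjugate posterior is the method of Knapik, van der Vaart and van Zanten [7]. Castillo and Rousseau [6, Section 3] remark that it also applies to the squared $L^2$ norm in white noise. Expanding the quadratic functional about $f_0$ is done in [3, 5, 6] and in Appendix D of [1].

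**Contributions.** We prove the main theorem of [1] from a single identity whose four terms each take a line or two to bound (Theorem 1). The proof needs no exponential inequality and no normal approximation, and it replaces boundedness of the true derivatives by a fourth moment. The same expansion gives the univariate and multivariate BvM results together (Theorem 2). Since the identity does not involve the number of features, it also shows when the conclusions extend to growing or misspecified models (Proposition 3). A one-dimensional example marks the limits of the statements (Section 4).

## 2 Preliminaries

**Problem Setup.** We observe $y_i=f_0(x_i)+e_i$ for $i=1,\dots,n$. The inputs $X=(x_1,\dots,x_n)$ are i.i.d. from $P_{\mathcal X}$ on $\mathbb R^d$, with $d$ fixed. The noise $e\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. With $D_j=\partial/\partial x^j$, the empirical and population importance scores are

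$$\psi_j(g)=\Vert D_jg\Vert_n^2=\frac1n\sum_{i=1}^n D_jg(x_i)^2,\qquad \Psi_j(g)=\Vert D_jg\Vert_2^2=\int (D_jg)^2\,dP_{\mathcal X}.$$

For a function $g$, write $\mathbf g=(g(x_1),\dots,g(x_n))^\top$. For vectors, $|\cdot|$ is the Euclidean norm, $\langle a,b\rangle_n=a^\top b/n$ and $\Vert a\Vert_n=|a|/\sqrt n$.

### 2.1 The Featurized Gaussian Process

As in [1], fix a feature map $\phi:\mathbb R^d\to\mathbb R^D$ with differentiable, square-integrable coordinates. The model space is $\mathcal H_\phi=\{\phi^\top\beta:\beta\in\mathbb R^D\}$, and the prior is $\beta\sim\mathcal N(\mu,I_D)$. The features may be linearly dependent.

Let $\Phi$ be the $n\times D$ matrix with rows $\phi(x_i)^\top$, and put

$$S=\Phi\Phi^\top(\Phi\Phi^\top+\sigma^2I)^{-1},\qquad\text{so that}\quad 0\preceq S\preceq I.$$

Let $f$ be a draw from the posterior $\Pi_n$, and let $\hat f$ be the posterior mean. The Gaussian conditioning formula [8, Chapter 2] reads

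$$\mathbf f\mid X,y\ \sim\ \mathcal N(\hat{\mathbf f},\sigma^2S),\qquad \hat{\mathbf f}=\Phi\mu+S(y-\Phi\mu).\tag{1}$$

### 2.2 Conditions for Posterior Convergence

Let $P=\mathbb E_0\Pi_n$ be the joint law of the data and the draw $f$. The statement "$P(|Y_n|\ge M_na_n)\to0$ for every $M_n\to\infty$" is equivalent to $Y_n=O_P(a_n)$. The two conditions of [1, Theorem 1] are therefore:

- **(C1)** $\Vert f-f_0\Vert_n^2=O_P(\epsilon_n)$, where $\epsilon_n\to0$.
- **(C2)** For some $C<\infty$, we have $\Vert D_jg\Vert_2^2\le C\Vert g\Vert_2^2$ for all $g\in\mathcal H_\phi$ and all $j$.

Three further assumptions are made in [1] outside the displayed theorem.

First, their Definition 1 requires $\mathcal H_\phi$ to be dense in a Hilbert space of functions containing $f_0$. A finite-dimensional subspace is closed, so this gives

$$f_0=\phi^\top\beta_0\quad\text{for some }\beta_0\in\mathbb R^D.$$

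We keep this assumption everywhere except in Proposition 3.

Second, condition i) of their Appendix C takes $\epsilon_n$ to be no faster than $n^{-1/2}$. Third, Fact 2 of that appendix takes $D_jf_0$ to be bounded. Theorem 1 below writes the $n^{-1/2}$ into the rate and weakens the boundedness.

## 3 Methods

### 3.1 Splitting the Posterior Error

Let $e'\sim\mathcal N(0,\sigma^2I_n)$ be independent of the data. By (1) we may take $\mathbf f=\hat{\mathbf f}+S^{1/2}e'$. Substituting $y=\mathbf f_0+e$ gives

$$\mathbf f-\mathbf f_0=b+w,\qquad b=(I-S)(\Phi\mu-\mathbf f_0),\qquad w=Se+S^{1/2}e'.\tag{2}$$

Given $X$, the bias $b$ is constant, and $w$ is centered Gaussian with covariance $\sigma^2(S^2+S)\preceq2\sigma^2I$.

Following [1], we write the score as a quadratic form, $\psi_j(g)=\langle\mathbf g,H_j\mathbf g\rangle_n$ for $g\in\mathcal H_\phi$. The positive semidefinite matrix $H_j$ is constructed in Appendix A. With $h_j=H_j\mathbf f_0$ and $u=\mathbf g-\mathbf f_0$, expanding the square gives

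$$\psi_j(g)-\psi_j(f_0)=2\langle h_j,u\rangle_n+\langle u,H_ju\rangle_n.\tag{3}$$

Every result below comes from inserting (2) into (3).

### 3.2 Theoretical Guarantees

**Posterior Convergence.** We begin with the main theorem.

**Theorem 1 (Posterior Convergence of Variable Importance).** *Assume (C1), (C2) and $\int(D_jf_0)^4\,dP_{\mathcal X}<\infty$ for all $j$. Then, for every $M_n\to\infty$,*

$$\mathbb E_0\Pi_n\Big[\max_{1\le j\le d}|\psi_j(f)-\Psi_j(f_0)|\ge M_n(\epsilon_n+n^{-1/2})\Big]\to0.$$

*In particular, if $n^{-1/2}=O(\epsilon_n)$, the same holds with threshold $M_n\epsilon_n$.*

The last sentence contains Theorem 1 of [1]. Appendix A gives the proof.

**Asymptotic Normality.** Theorem 2 of [1] asserts that $\sqrt n(\psi_j(f)-\psi_j(f_0))$ is asymptotically $\mathcal N(0,4\sigma^2\Vert H_j\mathbf f_0\Vert_n^2)$. In their proof $f$ is a point estimator, while in their discussion it is a posterior draw. We treat both. Write $\psi=(\psi_1,\dots,\psi_d)$ and $[V_n]_{jk}=4\sigma^2\langle h_j,h_k\rangle_n$.

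**Theorem 2 (Bernstein–von Mises Theorem).** *Assume (C2). Then $V_n$ converges almost surely to a constant matrix $V$, and:*

*(a) $\sqrt n(\psi(\hat f)-\psi(f_0))\xrightarrow{d}\mathcal N(0,V)$.*

*(b) The posterior law of $\sqrt n(\psi(f)-\psi(\hat f))$ converges weakly to $\mathcal N(0,V)$, in probability.*

*(c) Under the joint law $P$, we have $\sqrt n(\psi(f)-\psi(f_0))\xrightarrow{d}\mathcal N(0,2V)$.*

Appendix B gives the proof. Part (a) is the assertion of [1] for the posterior mean, and part (b) is the BvM property. By part (c), the assertion cannot hold for a posterior draw centered at the truth unless $V_{jj}=0$. The normalization $\Vert f_0\Vert_2=1$ of [1] is not needed. Their condition $\operatorname{rank}H_j=o_P(\sqrt n)$ holds because the rank is at most $D$.

**Growing and Misspecified Models.** The discussion in [1] also considers feature maps that grow with $n$. Both theorems can then fail (Section 4), but the expansion shows exactly when they hold. We take the operator bound in the matrix form used in Appendix D of [1]:

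- **(C2′)** There are positive semidefinite matrices $H_j$, depending only on $X$, such that $\Vert H_j\Vert_{op}=O_P(1)$ and $\psi_j(g)=\langle\mathbf g,H_j\mathbf g\rangle_n$ for all $g\in\mathcal H_\phi\cup\{f_0\}$.

Let $\bar f$ be the posterior mean computed from noiseless responses, so that $\bar{\mathbf f}=\mathbf f_0+b$. Define the bias and shrinkage terms

$$\Delta_j=\psi_j(\bar f)-\psi_j(f_0),\qquad \eta_j=\langle h_j,(I-S)h_j\rangle_n.$$

**Proposition 3 (Varying Feature Maps).** *Let $D$, $\phi$ and $\mu$ depend on $n$ and $X$, and allow $f_0\notin\mathcal H_\phi$. Assume (C1), (C2′) and $\int(D_jf_0)^4\,dP_{\mathcal X}<\infty$ for all $j$.*

*(i) The conclusion of Theorem 1 holds if and only if $\Delta_j=O_P(\epsilon_n+n^{-1/2})$ for all $j$.*

*(ii) Suppose also that $\operatorname{rank}H_j=o_P(\sqrt n)$ and that $[V_n]_{jj}$ tends in probability to a constant $V_{jj}$. Then parts (a) and (b) of Theorem 2 both hold for coordinate $j$ if and only if $\sqrt n\,\Delta_j\to0$ and $\eta_j\to0$ in probability.*

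Appendix C gives the proof. The requirement on $\Delta_j$ is an explicit no-bias condition of the kind emphasized in [6].

## 4 Example Analysis

One family of examples shows why the statements take the form above. Let $d=D=\sigma=1$, and let $x$ be uniform on $[-\sqrt3,\sqrt3]$. Take $f_0(x)=x$, $\phi(x)=\lambda^{-1/2}x$ and $\mu=0$. For every $\lambda>0$, condition (C2) holds with $C=1$, and $\Vert f_0\Vert_2=\operatorname{rank}H_1=1$.

Write $f(x)=\theta x$ and $s=\sum_ix_i^2$, so that $s/n\to1$ almost surely. Then

$$\Vert f-f_0\Vert_n^2=(\theta-1)^2s/n,\qquad \psi_1(f)=\theta^2,\qquad\psi_1(f_0)=\Psi_1(f_0)=1,$$

and (2) becomes

$$\theta-1\mid X\ \sim\ \mathcal N\Big(-\frac{\lambda}{s+\lambda},\ \frac{2s+\lambda}{(s+\lambda)^2}\Big).$$

**O1: The term $n^{-1/2}$ is necessary.** Take $\lambda=1$. Then $\sqrt n(\theta-1)\xrightarrow{d}\mathcal N(0,2)$, so (C1) holds with $\epsilon_n=1/n$. However, $\sqrt n(\theta^2-1)\xrightarrow{d}\mathcal N(0,8)$, so the score converges no faster than $n^{-1/2}$.

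**O2: The centering matters.** In the same example $V_n=4n/s\to4$. A posterior draw centered at the truth has limiting variance $8$, as in Theorem 2(c).

**O3: The feature map cannot vary freely with $n$.** Take $\lambda=n^{3/4}$. Then $n^{1/4}(\theta-1)\to-1$ in probability, so (C1) holds with $\epsilon_n=n^{-1/2}$. However, $n^{1/4}(\theta^2-1)\to-2$. With $M_n=n^{1/8}$, the probability in Theorem 1 therefore tends to one. The posterior mean has the same bias, so Theorem 2(a) fails too.

In O3 the space $\mathcal H_\phi$ does not change with $n$. Only the scale of the prior does. Hence any valid proof of Theorem 1 must use more about the posterior than (C1).

## 5 Discussion and Future Directions

The prediction rate controls the quadratic part of the error in a variable importance score. The linear part is controlled by the Gaussian form of the posterior, which gives it a variance of order $1/n$ whatever the number of features. The remaining obstacle is the bias, and for a fixed feature map a standard ridge regression bound removes it.

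**Limitations.** Like the statements in [1], Theorems 1 and 2 concern a given finite feature map. For a growing forest or network, the conditions of Proposition 3 must be checked, and features trained on the same responses are not covered. For an irrelevant variable $h_j=0$, so the normal limit is degenerate. Models in which differentiation is unbounded call for other tools, such as those of Liu and Li [9].

## A Proof for Posterior Convergence

**Proof for Theorem 1.** We use two facts, proved below.

**Fact A.** Almost surely, for all large $n$, there are matrices $0\preceq H_j\preceq(C+1)I$, depending only on $X$, such that $\psi_j(g)=\langle\mathbf g,H_j\mathbf g\rangle_n$ for all $g\in\mathcal H_\phi$.

**Fact B.** $\Vert(I-S)^{1/2}\Phi\Vert_{op}\le\sigma$.

We work on the event that the matrices of Fact A exist. It depends only on $X$, and its probability tends to one. Since $d$ is fixed, it suffices to treat one $j$. By (2) and (3), with $u=\mathbf f-\mathbf f_0$,

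$$\psi_j(f)-\Psi_j(f_0)=\big[\psi_j(f_0)-\Psi_j(f_0)\big]+\langle u,H_ju\rangle_n+2\langle h_j,w\rangle_n+2\langle h_j,b\rangle_n.\tag{4}$$

Note that $\Vert h_j\Vert_n^2\le\Vert H_j\Vert_{op}\,\psi_j(f_0)=O_P(1)$.

1. The first term is a centered average of i.i.d. variables with finite variance. By Chebyshev's inequality it is $O_P(n^{-1/2})$.
2. The second lies between $0$ and $\Vert H_j\Vert_{op}\Vert u\Vert_n^2$. By (C1) it is $O_P(\epsilon_n)$.
3. Given $X$, the third has mean zero and variance at most $8\sigma^2\Vert h_j\Vert_n^2/n$. By Chebyshev's inequality it is $O_P(n^{-1/2})$.
4. Since $b=(I-S)\Phi(\mu-\beta_0)$, Fact B gives $|b|\le\sigma|\mu-\beta_0|$. By Cauchy–Schwarz the fourth term is $O_P(n^{-1/2})$.

The sum is $O_P(\epsilon_n+n^{-1/2})$, which is the claim.

*Proof of Fact A.* Choose a basis of $\mathcal H_\phi$ consisting of $L^2(P_{\mathcal X})$-orthonormal functions $g_1,\dots,g_r$ and functions of norm zero. By (C2), the latter also have derivatives of norm zero. Almost surely they and their derivatives vanish at every $x_i$, so they can be ignored.

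Let $\Gamma_n$ and $G_{j,n}$ be the empirical Gram matrices of $(g_k)_{k\le r}$ and $(D_jg_k)_{k\le r}$. By the law of large numbers, $\Gamma_n\to I$ and $G_{j,n}\to G_j$ almost surely, where $G_j\preceq CI$ by (C2). So eventually $G_{j,n}\preceq(C+1)\Gamma_n$, that is,

$$\Vert D_jg\Vert_n^2\le(C+1)\Vert g\Vert_n^2\qquad\text{for all }g\in\mathcal H_\phi.$$

Thus $A_j:\mathbf g\mapsto(D_jg(x_i))_{i\le n}$ is a well-defined linear map on the column space of $\Phi$, with squared norm at most $C+1$. Extend it by zero on the orthogonal complement, and set $H_j=A_j^\top A_j$.

*Proof of Fact B.* The nonzero eigenvalues of $\Phi^\top(I-S)\Phi=\sigma^2\Phi^\top(\Phi\Phi^\top+\sigma^2I)^{-1}\Phi$ are $\sigma^2t^2/(t^2+\sigma^2)\le\sigma^2$, where $t$ ranges over the nonzero singular values of $\Phi$. ∎

**Remark 1.** For a fixed $\phi$, (2) gives $\mathbb E[\Vert u\Vert_n^2\mid X]\le(|b|^2+2\sigma^2D)/n$. So (C1) always holds with $\epsilon_n=1/n$, and the scores converge at rate $n^{-1/2}$.

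**Remark 2.** For an arbitrary posterior on $\mathcal H_\phi$ satisfying (C1), apply Cauchy–Schwarz to the whole linear term in (3). This gives the rate $\sqrt{\epsilon_n}+n^{-1/2}$, and O3 shows that the square root cannot be removed.

**Remark 3.** Apart from (C2), only the linearity of $D_j$ was used. The proof therefore also covers the contrasts that [1] uses for discrete inputs.

## B Proof for Asymptotic Normality

**Proof for Theorem 2.** We identify the variance and then treat the two terms of (3).

*The variance.* Let $c\in\mathbb R^r$ be the coordinates of $f_0$ along $g_1,\dots,g_r$. The vector $h_j$ lies in the column space of $\Phi$, so $h_j=\sum_ka_k\mathbf g_k$ for some $a\in\mathbb R^r$. The identities $\langle\mathbf g_k,h_j\rangle_n=\langle A_j\mathbf g_k,A_j\mathbf f_0\rangle_n$ say that $\Gamma_na=G_{j,n}c$. Hence, almost surely, $a\to G_jc$ and

$$[V_n]_{jk}\to V_{jk}:=4\sigma^2c^\top G_jG_kc.$$

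It also follows that $h_j=\Phi\gamma_n$ for a bounded sequence $\gamma_n\in\mathbb R^D$. Fact B then gives $\eta_j\le\sigma^2|\gamma_n|^2/n\to0$.

*The quadratic term.* Let $u$ be either $\hat{\mathbf f}-\mathbf f_0=b+Se$ or $\mathbf f-\mathbf f_0=b+w$. Given $X$, it has mean $b$ and covariance at most $2\sigma^2I$. Therefore

$$\mathbb E\big[\langle u,H_ju\rangle_n\mid X\big]\le\frac{\Vert H_j\Vert_{op}}n\big(|b|^2+2\sigma^2\operatorname{rank}H_j\big).$$

By Markov's inequality, $\langle u,H_ju\rangle_n=o_P(n^{-1/2})$.

*The linear term.* By Cauchy–Schwarz and Fact B,

$$\sqrt n\,|\langle h_j,b\rangle_n|\le\Vert(I-S)^{1/2}h_j\Vert_n\,\big|(I-S)^{1/2}\Phi(\mu-\beta_0)\big|\le\sqrt{\eta_j}\,\sigma|\mu-\beta_0|\to0.$$

Both $(I-S)^2$ and $(I-S^{1/2})^2$ are at most $I-S$. So the centered variables $\sqrt n\langle h_j,(I-S)e\rangle_n$ and $\sqrt n\langle h_j,(I-S^{1/2})e'\rangle_n$ have conditional variance at most $\sigma^2\eta_j\to0$.

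Put $Z_j=2\sqrt n\langle h_j,e\rangle_n$ and $Z_j'=2\sqrt n\langle h_j,e'\rangle_n$. Then (3) gives

$$\sqrt n(\psi(\hat f)-\psi(f_0))=Z+o_P(1),\qquad\sqrt n(\psi(f)-\psi(f_0))=Z+Z'+o_P(1).$$

Given $X$, the vectors $Z$ and $Z'$ are independent and exactly $\mathcal N(0,V_n)$. This proves (a) and (c).

Subtracting gives $\sqrt n(\psi(f)-\psi(\hat f))=Z'+R_n$ with $R_n=o_P(1)$. The vector $Z'$ is still $\mathcal N(0,V_n)$ given $(X,y)$. So the bounded Lipschitz distance between the posterior law in (b) and $\mathcal N(0,V_n)$ is at most $\mathbb E[\min(|R_n|,2)\mid X,y]$. The expectation of this bound tends to zero, which proves (b). ∎

## C Proof for Varying Feature Maps

**Proof for Proposition 3.** Identities (2)–(4) remain valid under (C2′). Given $X$, the vector $w$ is symmetric, so $b^\top w\ge0$ with probability at least $1/2$. In that case $|b+w|\ge|b|$. Hence, for every $t$,

$$P(\Vert b\Vert_n^2\ge t)\le2P(\Vert f-f_0\Vert_n^2\ge t),$$

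and (C1) gives $\Vert b\Vert_n^2=O_P(\epsilon_n)$.

*(i)* Bounds 1–3 of Appendix A apply unchanged. By (3) with $g=\bar f$, the fourth term of (4) equals $\Delta_j-\langle b,H_jb\rangle_n=\Delta_j+O_P(\epsilon_n)$. Thus

$$\psi_j(f)-\Psi_j(f_0)=\Delta_j+O_P(\epsilon_n+n^{-1/2}),$$

which proves (i).

*(ii)* Let $g$ be $\hat f$ or $f$, and put $v=\mathbf g-\bar{\mathbf f}$, which is $Se$ or $w$ respectively. Then

$$\psi_j(g)-\psi_j(f_0)=\Delta_j+2\langle h_j,v\rangle_n+2\langle H_jb,v\rangle_n+\langle v,H_jv\rangle_n.$$

Given $X$, the third term is centered with variance at most $8\sigma^2\Vert H_j\Vert_{op}^2\Vert b\Vert_n^2/n$. The fourth is nonnegative with mean at most $2\sigma^2\Vert H_j\Vert_{op}\operatorname{rank}(H_j)/n$. Both are therefore $o_P(n^{-1/2})$, and

$$\sqrt n(\psi_j(\hat f)-\psi_j(f_0))=\sqrt n\,\Delta_j+2\sqrt n\langle h_j,Se\rangle_n+o_P(1),\tag{5}$$

$$\sqrt n(\psi_j(f)-\psi_j(\hat f))=2\sqrt n\langle h_j,S^{1/2}e'\rangle_n+o_P(1).\tag{6}$$

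Given the data, the leading term of (6) is $\mathcal N(0,[V_n]_{jj}-4\sigma^2\eta_j)$. So part (b) of Theorem 2 holds for coordinate $j$ exactly when $\eta_j\to0$ in probability.

In that case, as in Appendix B, the right side of (5) is $\sqrt n\,\Delta_j+Z_j+o_P(1)$. Since $\Delta_j$ depends only on $X$, the characteristic function of this sum at $t$ is

$$\exp(-t^2V_{jj}/2)\,\mathbb E\exp(it\sqrt n\,\Delta_j)+o(1).$$

So part (a) then holds exactly when $\sqrt n\,\Delta_j\to0$ in probability. ∎

**Remark 4.** Fact B holds for any matrix $\Phi$. For every $\beta\in\mathbb R^D$ it gives

$$\Vert b\Vert_n\le\Vert f_0-\phi^\top\beta\Vert_n+\sigma|\beta-\mu|/\sqrt n.$$

Under the assumptions of Proposition 3, the conclusion of Theorem 1 therefore holds whenever some sequence of vectors $\beta$ makes the right side $O_P(\epsilon_n+n^{-1/2})$, however fast $D$ grows.
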